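\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Linear hashing at all times: near-extremal random walks\\ and Ul'yanov's problem on Weyl multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textsf{BPTree} heavy hitters algorithm rests on a maximal inequality: a walk with $n$ four-wise independent $\pm1$ steps has expected maximum $O(\sqrt n)$. For pairwise independent steps the Rademacher--Menshov inequality gives only $O(\sqrt n\log n)$. Whether linear hash functions, the standard source of pairwise independence, can come near this bound is a form of a problem on rearranged trigonometric and Walsh series that Ul'yanov posed in 1964. The known constructions give a factor $\sqrt{\log n}$.

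We show that linear hashing is almost as bad as pairwise independence allows. The $n$ elements of $\F_2^d$, or of $\Z_n$, can be ordered so that for a $1-o(1)$ fraction of the characters some partial sum has modulus $\Omega(\sqrt n\log n/\log\log n)$. If the walk is inspected at only $T\le n^{c/\log\log n}$ times, the answer is $\Theta(\sqrt n\log T)$. It follows that the trigonometric and Walsh systems have rearrangements with no Weyl multiplier of order $o((\log n/\log\log n)^2)$. This determines the exponent of the logarithm in Ul'yanov's problem, which was known to lie between $1$ and $2$, to be $2$. For systems of trigonometric or Walsh polynomials with disjoint spectra we obtain the exact multiplier $\log^2n$.
\end{abstract}

\section{Introduction}

Many streaming algorithms give each key $k$ a random sign $Z_k$ and add that sign to a counter whenever the key arrives. If $f^{(t)}$ is the frequency vector after $t$ updates, the counter holds $X_t=\langle f^{(t)},Z\rangle$. At a fixed time, pairwise independence gives $\E X_t^2=\|f^{(t)}\|_2^2$, and this is all that \textsf{CountSketch} needs~\cite{CCF}. An algorithm that acts when a counter crosses a threshold needs to control the counter at every time. Braverman, Chestnut, Ivkin, Nelson, Wang and Woodruff~\cite{BPTree} proved that for four-wise independent signs and any insertion-only stream of length $m$,
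\begin{equation}\label{eq:bp}
\E\max_{t\le m}|X_t|=O(\|f^{(m)}\|_2).
\end{equation}
From this they obtained \textsf{BPTree}, which finds an $\ell_2$ heavy hitter with a constant number of words.

They also report that evaluating the four-wise independent hash functions is a main cost of their implementation. The cheaper alternative is a \emph{linear} hash function, either $k\mapsto\langle a,k\rangle+b$ over $\F_2$ or $k\mapsto ak+b$ modulo a prime~\cite{CW}. Pairwise independence alone gives \eqref{eq:bp} with an extra factor $\log m$. How much of this factor does linear hashing really lose?

Analysts met this question long before streaming algorithms existed. As a function of the seed $a$, the sign $(-1)^{\langle a,k\rangle}$ is a Walsh function, and its cyclic counterpart is a trigonometric function. A stream that lists the keys in an adversarial order is therefore a rearranged Fourier series, and $\max_t|X_t|$ is its maximal partial sum. We determine the worst-case size of this quantity up to a factor $\log\log n$.

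\subsection{Previous work}

Inequality \eqref{eq:bp} was first proved for fully independent signs in~\cite{BCIW}. The version with limited independence and the algorithm built on it have since been used for norm tracking~\cite{BDN,CLN} and for sampling~\cite{LNSW}. Narayanan~\cite{Nar} showed that four cannot be lowered to three, by designing a three-wise independent distribution whose walk has expected maximum $\Omega(\sqrt n\log n)$. There the adversary chooses the distribution of the signs. In our problem the hash family is fixed, and the adversary chooses only the order of the stream.

On the analytic side, a positive nondecreasing sequence $\omega$ is a \emph{Weyl multiplier} for an orthonormal system $(\varphi_k)$ if $\sum a_k\varphi_k$ converges almost everywhere whenever $\sum|a_k|^2\omega(k)<\infty$. It is a Weyl multiplier for \emph{unconditional} convergence if, under the same condition, each rearrangement of the series converges almost everywhere. Rademacher~\cite{Rad} and Menshov~\cite{Men} proved that $\log^2n$ is a Weyl multiplier for every orthonormal system, and Menshov constructed a system for which this is optimal. By a theorem of Orlicz~\cite{Orl}, $\log^{2+\epsilon}n$ is always a multiplier for unconditional convergence.

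In their natural order the trigonometric and Walsh systems need no growth condition at all~\cite{Car,Bil}. Kolmogorov~\cite{KM} announced, and Zahorski~\cite{Zah} proved, that a rearranged Fourier series of an $L^2$ function can nevertheless diverge almost everywhere. Ul'yanov~\cite{Uly} asked how fast a multiplier must grow in order to withstand rearrangement of these two systems. Bochkarev~\cite{Boc} and Nakata~\cite{Nak} showed that $\sum1/(n\omega(n))<\infty$ is necessary for unconditional convergence of Walsh series. Karagulyan~\cite{Kar20} proved the same for trigonometric series, and showed that no $o(\log n)$ sequence is a Weyl multiplier for all rearrangements. To our knowledge these are the strongest lower bounds. They correspond to a loss of $\sqrt{\log n}$ in \eqref{eq:bp}, and they leave the whole range from $\log^{1+\epsilon}n$ to $\log^2n$ open. For systems of Haar polynomials with disjoint spectra, $\sqrt{\log n}$ is in fact the correct factor~\cite{KarHaar}.

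Our construction groups frequencies by lines through the origin. This idea appears in work on the maximal directional Hilbert transform~\cite{Kar07,Kim}, whose $L^2$ norm for $N$ equally spaced directions has order $\log N$. The standard example there spreads its mass over $\log N$ different heights. It gives only $\sqrt{\log N}$ in measure, and it is the bound in measure that governs failure probabilities and almost everywhere convergence. We use lines over a finite field, as in Dillon's bent functions~\cite{Dil}, and we pass to the integers with quadratic phases of the kind used in Littlewood's flat polynomials~\cite{Lit}.

\subsection{Our contributions}

Write $e(\theta)=\exp(2\pi i\theta)$ and $\lambda(n)=\log n/\log\log n$. We consider three families on $n$ keys.
\begin{itemize}
\item[(W)] The keys are $\F_2^d$, with $n=2^d$, and $Z_k=(-1)^{\langle a,k\rangle}$ for uniform $a\in\F_2^d$.
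\item[(C)] The keys are $\{0,\dots,n-1\}$, and $Z_k=e(ak/n)$ for uniform $a\in\Z_n$.
\item[(T)] The keys are $\{0,\dots,n-1\}$, and $Z_k=e(k\theta)$ for uniform $\theta\in[0,1)$.
\end{itemize}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge2$ be an integer, and take any of the three families on $n\ge K^{C_0K}$ keys. There are an ordering $k_1,\dots,k_n$ of the keys and a set $\calT$ of at most $4^{K+1}$ times such that $X_t=\sum_{j\le t}Z_{k_j}$ satisfies
\[
\Pr\Big(\max_{t\in\calT}|X_t|\ge c_0K\sqrt n\Big)\ge1-\frac{C_0}{K}.
\]
In particular, with $K=\lfloor\lambda(n)/C_0\rfloor$, there is an ordering for which
\[
\max_{t\le n}|X_t|=\Omega\Big(\sqrt n\,\frac{\log n}{\log\log n}\Big)\quad\text{with probability }1-o(1).
\]
\end{theorem}

The first statement is optimal up to the constant $c_0$, since the maximum over any $T$ times has mean square $O(n\log^2T)$ (Lemma~\ref{lem:rm}). The second is optimal up to a factor $\log\log n$, which we have not been able to remove. In the hard stream every key appears exactly once.

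Section~\ref{sec:stream} shows that \eqref{eq:bp} fails by a factor $\Omega(\lambda(n))$ for the usual $\pm1$ valued linear hash functions, and that the main subroutine of \textsf{BPTree} loses its guarantee with linear signs over $\F_2$. The consequence for Fourier series is the following.

\begin{theorem}\label{thm:weyl}
Let $(\varphi_k)_{k\ge1}$ be the Walsh--Paley system or the trigonometric system $e(k\theta)$. Below, $\omega$ ranges over positive nondecreasing sequences.
\begin{enumerate}
\item[(a)] There is a permutation $\sigma$ of the positive integers, preserving every block $[2^d,2^{d+1})$, such that whenever
\[
\liminf_{n\to\infty}\ \omega(n)\Big(\frac{\log\log n}{\log n}\Big)^2=0,
\]
some series $\sum a_k\varphi_{\sigma(k)}$ with $\sum a_k^2\omega(k)<\infty$ has unbounded partial sums almost everywhere. The coefficients $a_k$ are nonnegative and constant on each block.
\item[(b)] There is an orthonormal sequence of polynomials in $(\varphi_k)$, with pairwise disjoint spectra, for which no $\omega$ with $\liminf\omega(n)/\log^2n=0$ is a Weyl multiplier.
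\end{enumerate}
\end{theorem}

Since $a_{\sigma(k)}=a_k$, part (a) applies to unconditional convergence as well. Together with Orlicz's theorem it shows that, for both systems, $\log^\alpha n$ is a multiplier for unconditional convergence if $\alpha>2$ and is not one if $\alpha<2$. Part (b) matches the Rademacher--Menshov theorem exactly.

\subsection{Overview of approach}\label{sec:overview}

Start with keys in the plane $\F_q^2$, grouped into lines through the origin with the origin removed. A typical seed annihilates exactly one line, which we call $x$. The hash values of the keys on line $c$ sum to $q(\one[c=x]-1/q)$. The background term $-1/q$ is negligible in $\ell_2$, but its total over all lines has order one.

Number the lines $0,\dots,q-1$, give line $c$ the weight $\varepsilon(c)=e(c/q)$, and divide all sums by $q$. The sum over all lines is $\varepsilon(x)$, because the weights have mean zero. Line $x$ alone gives almost the same value, $(1-1/q)\varepsilon(x)$. Nevertheless the lines before $x$ contribute $\varepsilon(x)g(x)$, where
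\[
g(x)=-\frac1q\sum_{c<x}e\Big(\frac{c-x}q\Big)
\]
has mean close to $i/2\pi$.

Now take the product of $K$ planes, order the tuples of lines lexicographically, and stop just before the seed's own tuple $(x_1,\dots,x_K)$. Splitting by the first coordinate that differs, the normalized partial sum is
\[
\varepsilon(x_1)\cdots\varepsilon(x_K)\sum_{j=1}^K(1-1/q)^{j-1}g(x_j).
\]
For $q\ge K$ this typically has modulus $\Omega(K)$. There are $n=q^{2K}$ keys, so $K$ can be of order $\lambda(n)$. The same keys serve all $K$ scales at once. Spending a separate set of keys on each scale would increase the norm by $\sqrt K$ and leave a gain of only $\sqrt K$.

The proof adds three steps to this calculation. We replace the lexicographic order by a coarser one with only $4^K$ classes. We move the construction from $\F_q^{2K}$ to an interval of integers. Finally we remove the weights by randomized rounding.

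\section{Preliminaries}

All implied constants are absolute, and $i$ always denotes $\sqrt{-1}$. Let $(Z_k)$ be orthonormal random variables of modulus one, indexed by $n$ keys. A \emph{scheme with $T$ labels} gives each key a complex coefficient $\gamma_k$ with $|\gamma_k|\le1$ and a label $y(k)\in\{0,\dots,T-1\}$. Its partial sums and its maximal function are
\[
S_t=\sum_{k:\,y(k)<t}\gamma_kZ_k,\qquad S^*=\max_{0\le t\le T}|S_t|.
\]
A key for which we specify nothing gets coefficient $0$ and label $0$.

\begin{lemma}[Rademacher--Menshov]\label{lem:rm}
Every scheme satisfies $(\E (S^*)^2)^{1/2}\le(2+\log_2\min\{T,n\})\sqrt n$.
\end{lemma}
\begin{proof}
Discard unused labels, so that $T\le n$. An initial segment of labels is a union of dyadic intervals, at most one for each of $1+\lceil\log_2T\rceil$ lengths. For a fixed length, the largest squared modulus of an interval sum is at most the total over all intervals of that length. By orthonormality this total has expectation at most $n$. Apply the triangle inequality in $L^2$.
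\end{proof}

We use two classical estimates of van der Corput~\cite[Chapter~4]{Tit}. Let $\phi$ be real with $\phi'$ monotone on an interval $I$. If $|\phi'|\le3/4$ on $I$, then $\sum_{k\in I\cap\Z}e(\phi(k))=\int_Ie(\phi(x))\,dx+O(1)$. If $|\phi'|\ge\delta$ on $I$, then $\int_Ie(\phi(x))\,dx=O(1/\delta)$.

\section{Construction and analysis}

Section~\ref{sec:desc} describes a scheme over a finite field, and Section~\ref{sec:field} bounds its maximal function. Section~\ref{sec:transfer} moves it to the integers. Section~\ref{sec:complete} turns schemes into orderings and proves Theorem~\ref{thm:main}.

\subsection{Description of the construction}\label{sec:desc}

Fix $K\ge2$, a finite field $\F$ with $q\ge8K^3$ elements, and a nontrivial additive character $\psi$ of $\F$. The keys are the vectors $\xi\in\F^{2K}$, and $Z_\xi=\psi(\xi\cdot w)$ for uniform $w\in\F^{2K}$.

Let $\ell$ be the least integer with $4^\ell\ge2K$, so that $4^\ell<8K$. Choose a set $\calC\subseteq\F$ of $4^\ell\lfloor q/4^\ell\rfloor$ \emph{slopes}, and a map $\pi:\calC\to\Z_4^\ell$ that takes every value equally often. Put
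\[
\beta=|\calC|/q\ \ge\ 1-K^{-2}\ \ge\ 3/4 .
\]
For $c=(c_1,\dots,c_K)\in\calC^K$ define a weight $\varepsilon(c)$ and a label $y(c)\in\Z_4^K$ by
\[
\varepsilon(c)=\prod_{j=1}^Ki^{-\pi(c_j)_1},\qquad
y(c)_r=\sum_{j=\max\{1,\,r-\ell+1\}}^{r}\pi(c_j)_{r-j+1}\pmod4 .
\]
In words, we write the string $\pi(c_j)$ in positions $j,\dots,j+\ell-1$, add the $K$ strings without carries, and keep the first $K$ positions. We order labels lexicographically, with $0<1<2<3$, and so identify them with $0,\dots,4^K-1$.

For every $c\in\calC^K$ and $b\in(\F\setminus\{0\})^K$, the key
\[
\xi=(-b_1c_1,\,b_1,\ \dots,\ -b_Kc_K,\,b_K)
\]
receives coefficient $\varepsilon(c)$ and label $y(c)$. The key determines $b$ and $c$, so this is well defined. The main estimate of the paper is the following. Note that $q^K$ is the square root of the number of keys.

\begin{theorem}\label{thm:field}
This scheme has $4^K$ labels and satisfies $\Pr(S^*\ge Kq^K/64)\ge1-6/K$.
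\end{theorem}

\subsection{Proof of Theorem~\ref{thm:field}}\label{sec:field}

Write $w=(a_1,a_1',\dots,a_K,a_K')$. Call $w$ \emph{regular} if $a_j\ne0$ and $x_j:=a_j'/a_j\in\calC$ for every $j$. This fails with probability at most $K(1/q+K^{-2})\le2/K$. Conditioned on regularity, $x=(x_1,\dots,x_K)$ is uniform in $\calC^K$.

Fix a regular $w$. Since $\sum_{b\ne0}\psi(b(a_j'-c_ja_j))=q\one[c_j=x_j]-1$, we have
\begin{equation}\label{eq:lines}
S_t=q^K\sum_{c\in\calC^K}\Phi(c)\,\varepsilon(c)\,\one[y(c)<t],
\qquad\text{where }\Phi(c)=\prod_{j=1}^K\Big(\one[c_j=x_j]-\frac1q\Big).
\end{equation}
We first evaluate this sum with the indicator replaced by a character of $\Z_4^K$. For $p\in\Z_4^K$, set $p_r=0$ when $r>K$, and let $p^{[j]}=(p_j,\dots,p_{j+\ell-1})$ be the $j$th \emph{window} of $p$. Let $u=(1,0,\dots,0)\in\Z_4^\ell$ and
\[
\mu(p)=\prod_{j=1}^K\big(1-\beta\,\one[p^{[j]}=u]\big).
\]

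\begin{lemma}\label{lem:mult}
For every $p\in\Z_4^K$,
\[
\sum_{c\in\calC^K}\Phi(c)\,\varepsilon(c)\,i^{\,p\cdot y(c)}=\mu(p)\,\varepsilon(x)\,i^{\,p\cdot y(x)}.
\]
\end{lemma}
\begin{proof}
By the definition of the labels, $p\cdot y(c)=\sum_jp^{[j]}\cdot\pi(c_j)$. Hence $\varepsilon(c)\,i^{\,p\cdot y(c)}=\prod_ji^{\,v_j\cdot\pi(c_j)}$ with $v_j=p^{[j]}-u$, and the sum factors over $j$. Because $\pi$ takes every value equally often, the $j$th factor is
\[
i^{\,v_j\cdot\pi(x_j)}-\frac1q\sum_{c_j\in\calC}i^{\,v_j\cdot\pi(c_j)}
=i^{\,v_j\cdot\pi(x_j)}\big(1-\beta\,\one[v_j=0]\big).\qedhere
\]
\end{proof}

The multiplier $\mu$ nearly vanishes when the last nonzero digit of $p$ is $1$, and is usually $1$ when that digit is $3$. The next lemma records this asymmetry at every scale. Let $V_r$ be the set of $p\in\Z_4^K$ that vanish after position $r$.

\begin{lemma}\label{lem:asym}
For each $1\le r\le K$ there is $\nu_r\ge1/2$ such that, for every integer $s$,
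\[
\im\ \E_{p\in V_r}\big[i^{\,sp_r}\mu(p)\big]=-\frac{\beta\nu_r}{4}\,\im(i^s).
\]
\end{lemma}
\begin{proof}
Suppose $p\in V_r$ and $p_r\ne0$. A window with $j>r$ is zero, so it differs from $u$. A window with $r-\ell<j<r$ contains $p_r$ in a position other than the first, so it also differs from $u$. Window $r$ equals $u$ exactly when $p_r=1$. Thus
\[
\mu(p)=\big(1-\beta\,\one[p_r=1]\big)\prod_{j\le r-\ell}\big(1-\beta\,\one[p^{[j]}=u]\big).
\]
The last product depends only on $p_1,\dots,p_{r-1}$. Let $\nu_r$ be its mean. Each of its windows is uniform in $\Z_4^\ell$, so $\nu_r\ge1-K4^{-\ell}\ge1/2$.

Since $\mu$ is real, the cases $p_r=0$ and $p_r=2$ contribute no imaginary part. The cases $p_r=1$ and $p_r=3$ contribute $\frac14(1-\beta)\nu_r\im(i^s)$ and $-\frac14\nu_r\im(i^s)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
We stop at the seed's own label $z=y(x)$. Splitting by the first position where a label $y$ differs from $z$, and then using orthogonality of characters,
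\[
\one[y<z]=\sum_{r=1}^K\sum_{s=1}^{z_r}\one\big[y_j=z_j\text{ for }j<r,\ \ y_r=z_r-s\big]
=\sum_{r=1}^K\sum_{s=1}^{z_r}\E_{p\in V_r}\,i^{\,p\cdot(y-z)+sp_r}.
\]
Substitute this into \eqref{eq:lines} and apply Lemma~\ref{lem:mult}. The factors $i^{\,p\cdot y(x)}$ and $i^{-p\cdot z}$ cancel, leaving
\[
\frac{S_z}{q^K\varepsilon(x)}=\sum_{r=1}^K\sum_{s=1}^{z_r}\E_{p\in V_r}\big[i^{\,sp_r}\mu(p)\big].
\]
The sum $\sum_{s=1}^{z_r}\im(i^s)$ is $1$ for $z_r\in\{1,2\}$ and $0$ for $z_r\in\{0,3\}$. Let $N$ be the number of $r$ with $z_r\in\{1,2\}$. Taking imaginary parts and using Lemma~\ref{lem:asym} gives
\[
\frac{|S_z|}{q^K}\ \ge\ \frac\beta4\sum_{r=1}^K\nu_r\,\one\big[z_r\in\{1,2\}\big]\ \ge\ \frac{3N}{32}.
\]

The digit $z_r$ equals $\pi(x_r)_1$ plus a function of $x_1,\dots,x_{r-1}$. So, conditioned on regularity, $z$ is uniform in $\Z_4^K$ and $N$ is binomial with parameters $K$ and $1/2$. By Chebyshev's inequality, $N\ge K/4$ except with probability $4/K$. In that case $S^*\ge3Kq^K/128\ge Kq^K/64$.
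\end{proof}

\subsection{From finite fields to the integers}\label{sec:transfer}

We now simulate $\Z_q^D$ inside an interval of integers. The dimension $D$ grows, so a constant factor lost in each coordinate would be fatal. We avoid this with a polynomial whose coefficients have modulus one and whose modulus is close to a multiple of the indicator of an arc. For integers $q\ge2$ and $L\ge1$ let
\[
U_L(\theta)=\frac1{\sqrt{qL}}\sum_{k=0}^{L-1}e\Big(k\theta-\frac{k^2}{2qL}\Big).
\]

\begin{lemma}\label{lem:chirp}
If $\theta$ is at distance at least $\delta$, modulo $1$, from both $0$ and $1/q$, then
\[
|U_L(\theta)|=\one\big[\theta\bmod1\in(0,1/q)\big]+O\Big(\frac1{\delta\sqrt{qL}}\Big).
\]
\end{lemma}
\begin{proof}
Take $\theta\in[-1/4,3/4)$ and $\phi(x)=\theta x-x^2/(2qL)$. On $[0,L]$ the derivative decreases from $\theta$ to $\theta-1/q$, so $|\phi'|\le3/4$ and the sum equals $\int_0^Le(\phi)+O(1)$. If $\theta\notin(0,1/q)$, then $|\phi'|\ge\delta$ on $[0,L]$ and the integral is $O(1/\delta)$. Otherwise $|\phi'|\ge\delta$ outside $[0,L]$. The integral is then within $O(1/\delta)$ of the Fresnel integral over the whole line, which has modulus $\sqrt{qL}$.
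\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $q\ge2$, $D\ge1$ and $M=qD$. Take a scheme for $Z_\xi=e(\xi\cdot w/q)$ on $\Z_q^D$, and let $F(w)$ be its maximal function divided by $q^{D/2}$. For every $n\ge M^{11D}$ there are a scheme for family (T) on $n$ keys, with the same number of labels, and a uniformly distributed $w(\theta)\in\Z_q^D$, such that
\[
\Pr\Big(S^*\ge\sqrt n\,\big(\tfrac12F(w(\theta))-1\big)\Big)\ge1-O(1/M).
\]
\end{lemma}
\begin{proof}
We may assume that $M$ is large. Let $L=qM^{10}$. Put $L_1=\dots=L_{D-1}=L$ and $L_D=\lfloor n/L^{D-1}\rfloor\ge L$. Then $n'=L_1\cdots L_D$ lies between $n/2$ and $n$. Write each $k<n'$ as $\sum_rk_rL^{r-1}$ with $0\le k_r<L_r$, and let $\xi(k)=(k_r\bmod q)_{r\le D}$. Give $k$ the label of $\xi(k)$ and the coefficient
\[
\gamma_{\xi(k)}\prod_{r=1}^De\Big(-\frac{k_r^2}{2qL_r}\Big).
\]

Let $F_t(w)$ be the $t$th partial sum of the given scheme, divided by $q^{D/2}$. Fourier inversion says that $\gamma_\xi\one[y(\xi)<t]=q^{-D/2}\sum_wF_t(w)e(-\xi\cdot w/q)$. With $\theta_r=L^{r-1}\theta\bmod1$, the new partial sums are therefore
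\begin{equation}\label{eq:transfer}
S_t=\sqrt{n'}\sum_{w\in\Z_q^D}F_t(w)\prod_{r=1}^DU_{L_r}\Big(\theta_r-\frac{w_r}q\Big).
\end{equation}
Define $w(\theta)_r=\lfloor q\theta_r\rfloor$. Since $q$ divides $L$, this depends only on the $r$th base-$L$ digit of $\theta$, and $w(\theta)$ is uniform in $\Z_q^D$.

Each $\theta_r$ is uniform in $[0,1)$. So, except with probability $2/M$, every $\theta_r$ is at distance at least $M^{-2}$ from all multiples of $1/q$. Then Lemma~\ref{lem:chirp} applies with an error of at most $\eta=O(M^{-3})$. The $r$th factor in \eqref{eq:transfer} has modulus within $\eta$ of $1$ if $w_r=w(\theta)_r$, and at most $\eta$ otherwise. Choosing $t$ to maximize $|F_t(w(\theta))|$ gives
\[
\frac{S^*}{\sqrt{n'}}\ge(1-\eta)^DF(w(\theta))-R(\theta),\qquad
R(\theta)=\sum_{v\ne0}\eta^{|v|}(1+\eta)^{D-|v|}F(w(\theta)+v),
\]
where $|v|$ counts the nonzero coordinates of $v\in\Z_q^D$.

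Lemma~\ref{lem:rm} gives $\E F\le2+D\log_2q=O(M)$. Hence
\[
\E R\le\big((1+q\eta)^D-1\big)\,\E F=O(M\eta\cdot M)=O(1/M),
\]
and $R\le1$ except with probability $O(1/M)$. Finally, $(1-\eta)^D\sqrt{n'/n}\ge1/2$ for large $M$.
\end{proof}

\subsection{The complete ordering}\label{sec:complete}

It remains to remove the coefficients.

\begin{lemma}[Rounding]\label{lem:round}
Suppose a scheme on $n$ keys with $T$ labels has $\Pr(S^*\ge A\sqrt n)\ge1-\delta$. Then there are an ordering of the keys and a set $\calT$ of at most $4T$ times such that
\[
\Pr\Big(\max_{t\in\calT}|X_t|\ge A\sqrt n/32\Big)\ge1-\delta-16/A^2.
\]
\end{lemma}
\begin{proof}
The disc of radius $1/2$ lies in the convex hull of $\{1,i,-1,-i\}$. Choose independent random $\zeta_k$ in this set with $\E\zeta_k=\gamma_k/2$. Fix a seed with $|S_t|\ge A\sqrt n$ for some $t$. Over the choice of $\zeta$, the sum $\sum_{y(k)<t}\zeta_kZ_k$ has mean $S_t/2$ and variance at most $n$. Its modulus is thus at least $A\sqrt n/4$, except with probability $16/A^2$. By averaging, we can fix $\zeta$ so that such a $t$ exists for a $1-\delta-16/A^2$ fraction of the seeds.

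List the keys in four consecutive runs, one for each value of $\zeta_k$, and sort each run by label. Let $\calT$ contain the last time of every nonempty group of keys with the same value and the same label. Then $\sum_{y(k)<t}\zeta_kZ_k$ is a combination, with coefficients of modulus one, of four differences $X_{t'}-X_{t''}$ with $t',t''\in\calT\cup\{0\}$. One of these eight prefix sums has modulus at least $A\sqrt n/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement is empty for $K\le C_0$, so we may assume that $K$ is large. By Lemma~\ref{lem:round} it suffices to find, for each family, a scheme with $4^K$ labels such that $S^*=\Omega(K\sqrt n)$ with probability $1-O(1/K)$.

\emph{Family (W).} Let $q$ be a power of two in $[8K^3,16K^3)$ and $d_0=2K\log_2q$. For $C_0\ge14$ we have $d\ge d_0$. The additive group of $\F_q^{2K}$ is $\F_2^{d_0}$, and $\xi\mapsto\psi(\xi\cdot w)$ is a uniformly random character of it. So Theorem~\ref{thm:field} gives a scheme on $\F_2^{d_0}$.

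Let $h=\lfloor(d-d_0)/2\rfloor$. For $v,v'\in\F_2^h$, give the key $(\xi,v,v')$, padded with a zero if necessary, the label of $\xi$ and the coefficient $(-1)^{\langle v,v'\rangle}\gamma_\xi$. We have $\sum_{v,v'}(-1)^{\langle v,v'\rangle+\langle a,v\rangle+\langle a',v'\rangle}=\pm2^h$ for all $a,a'$, so the maximal function is multiplied by exactly $2^h$. This suffices because $q^K2^h\ge\sqrt{n/2}$.

\emph{Family (T).} Let $q$ be a prime in $[8K^3,16K^3]$. Apply Theorem~\ref{thm:field} with $\psi(x)=e(x/q)$, and then Lemma~\ref{lem:transfer} with $D=2K$. Here $K\le M\le32K^4$, so $M^{11D}\le K^{C_0K}$ for a suitable $C_0$. We get $S^*\ge(K/128-1)\sqrt n$ with probability $1-O(1/K)$.

\emph{Family (C).} A uniform $\theta$ can be written as $\theta_0+a/n$, with $\theta_0\in[0,1/n)$ and $a\in\Z_n$ independent and uniform. Fix a $\theta_0$ for which the scheme for (T) succeeds with at least its average probability, and multiply the coefficient of each key $k$ by $e(k\theta_0)$.
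\end{proof}

\section{Consequences}

\subsection{Streaming with linear hash functions}\label{sec:stream}

\begin{corollary}\label{cor:hash}
Let $Z_k=(-1)^{\langle a,k\rangle+b}$ on $n=2^d$ keys. Alternatively, let $n$ be an odd prime, and let $Z_k$ be the sign given by the parity of $(ak+b)\bmod n$, or by the half of the range in which it lies. In each case $a$ and $b$ are independent and uniform. There is a stream containing every key once for which
\[
\E\max_t|\langle f^{(t)},Z\rangle|=\Omega\big(\lambda(n)\,\|f^{(n)}\|_2\big).
\]
\end{corollary}
\begin{proof}
The first case is family (W) up to a global sign. For prime $n$, let $s(x)=1$ for $0\le x<n/2$ and $s(x)=-1$ on the rest of $\Z_n$. Then
\[
\E_b\big[s(ak+b)\,e(-b/n)\big]=\hat s\cdot e(ak/n),\qquad\text{where }|\hat s|=\frac1{n\sin(\pi/2n)}\ge\frac2\pi .
\]
Hence, for every $a$ and every ordering,
\[
\E_b\max_t\Big|\sum_{j\le t}s(ak_j+b)\Big|\ge\frac2\pi\max_t\Big|\sum_{j\le t}e(ak_j/n)\Big|,
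\]
and Theorem~\ref{thm:main} for family (C) applies. The parity sign of $2x\bmod n$ is $s(x)$, so the parity version has the same distribution.
\end{proof}

The failure affects the algorithm itself. The subroutine \textsf{HH1} of~\cite{BPTree} gives the keys uniform, pairwise independent bit strings. Its first round ends when the signed sum of all updates reaches, in absolute value, a threshold below $\|f^{(m)}\|_2$. It then permanently rejects all keys whose strings have a certain first bit, and at the end it returns the last key it accepted. With four-wise independent signs it finds, with probability $2/3$, a key whose frequency exceeds the $\ell_2$ norm of the others by a large constant factor.

\begin{corollary}
Run \textsf{HH1} with signs $(-1)^{\langle a,k\rangle+b}$ on $n=2^d$ keys, giving it the exact value of $\|f^{(m)}\|_2$. There is a stream in which the frequency of one key $H$ is $\Omega(\lambda(n))$ times the $\ell_2$ norm of the others, and $H$ is returned with probability at most $1/2+o(1)$.
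\end{corollary}
\begin{proof}
Take the ordering of Theorem~\ref{thm:main}, followed by $\lfloor c_1\lambda(n)\sqrt n\rfloor$ copies of a uniformly random key $H$. If the constant $c_1$ is small enough, then with probability $1-o(1)$ the first round ends within the first $n$ updates. These do not depend on $H$. By pairwise independence, with probability $1-o(1)$ each first bit is shared by $(1/2+o(1))n$ keys. The output is then confined to a set of $(1/2+o(1))n$ keys chosen independently of $H$. Fix $H$ by averaging.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weyl}}

In both systems $\varphi_{2^d+k}=\varphi_{2^d}\varphi_k$ for $0\le k<2^d$, where $\varphi_0=1$ and $|\varphi_{2^d}|=1$. So Theorem~\ref{thm:main}, for family (W) or (T), applies to the block $[2^d,2^{d+1})$.

In each part we shall find a series and sets $E_1,E_2,\dots$, with measures tending to $1$, such that at every point of $E_j$ two partial sums differ by $\Omega(j)$. Almost every point lies in infinitely many $E_j$, so the partial sums are unbounded almost everywhere.

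(a) Let $\sigma$ order each sufficiently large block as in the second statement of Theorem~\ref{thm:main}. Given $\omega$, monotonicity lets us choose $d_1<d_2<\cdots$ with $\omega(2^{d_j+1})\le4^{-j}\lambda(2^{d_j})^2$. Put
\[
a_k=\frac{j}{2^{d_j/2}\lambda(2^{d_j})}\quad\text{for }2^{d_j}\le k<2^{d_j+1},
\]
and $a_k=0$ elsewhere. Then $\sum a_k^2\omega(k)\le\sum j^24^{-j}<\infty$, and Theorem~\ref{thm:main} supplies $E_j$.

(b) Choose integers $d_2<d_3<\cdots$ with $2^{d_K}\ge K^{C_0K}$. Order the block $[2^{d_K},2^{d_K+1})$ by Theorem~\ref{thm:main} with parameter $K$. The times in $\calT$ end at most $4^{K+1}$ consecutive intervals of this ordering. For each interval let $P$ be the sum of its functions. List the polynomials $P/\|P\|_2$ in order, first for $K=2$, then for $K=3$, and so on. They are orthonormal and have disjoint spectra. Those of stage $K$ have indices at most $4^{K+2}$, and satisfy $\sum\|P\|_2^2\le2^{d_K}$.

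Given $\omega$, choose $K_1<K_2<\cdots$ with $\omega(4^{K_j+2})\le4^{-j}K_j^2$. In stage $K_j$, give $P/\|P\|_2$ the coefficient $j\|P\|_2/(K_j2^{d_{K_j}/2})$. Give all other polynomials the coefficient $0$. The weighted sum of squares is at most $\sum j^24^{-j}$, and Theorem~\ref{thm:main} again supplies $E_j$.\qed

\section{Conclusion}

Four-wise independence controls a counter at all times for the price of controlling it at one. For linear hashing, the bound that follows from orthogonality alone is essentially the truth. It is sharp for up to $n^{c/\log\log n}$ inspection times, and within a factor $\log\log n$ of sharp in general. In the language of Fourier series, a rearrangement makes the trigonometric and Walsh systems nearly as bad as the worst orthonormal system.

The factor $\log\log n$ remains open. In our construction it is the cost of a field with at least $K$ elements at each of the $K$ scales. Appendix~\ref{app:pv} shows that, for the trigonometric system, narrowing the gap from above would improve the P\'olya--Vinogradov inequality.

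\appendix

\section{An obstacle to improving the upper bound}\label{app:pv}

Let $\chi$ be the Legendre symbol modulo an odd prime $q$, and let $B(q)$ be the largest modulus of a sum of $\chi$ over an interval. The P\'olya--Vinogradov inequality states that $B(q)=O(\sqrt q\log q)$. To our knowledge no bound $o(\sqrt q\log q)$ is known unconditionally for all primes.

\begin{proposition}
If $\E S^*=o(\sqrt n\log n)$ uniformly over all schemes for family (T), then $B(q)=o(\sqrt q\log q)$.
\end{proposition}
\begin{proof}
In $\Z_q^2$, give the key $(-bc,b)$, for $b\ne0$, the coefficient $\chi(b)$ and the label $c\in\{0,\dots,q-1\}$. For a seed $(a,a')$ with $a\ne0$, the keys with label $c$ contribute
\[
\sum_{b\ne0}\chi(b)\,e\big(b(a'-ca)/q\big)=\tau\,\chi(a)\,\chi(a'/a-c),
\]
where the Gauss sum $\tau$ has modulus $\sqrt q$. Since $\chi$ sums to zero over a period, every interval sum of $\chi$ is a difference of two of the sums $\sum_{c<t}\chi(a'/a-c)$. In the notation of Lemma~\ref{lem:transfer}, this gives $F\ge B(q)/(2\sqrt q)$ with probability at least $1-1/q$. That lemma, with $D=2$ and $n=(2q)^{22}$, yields a scheme with $S^*\ge\sqrt n\,\big(B(q)/(4\sqrt q)-1\big)$ with probability $1-O(1/q)$. The claim follows because $\log n=O(\log q)$.
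\end{proof}

\end{document}
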